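# Extra inner sweeps enlarge the convergence domain of modulus-based synchronous two-stage multisplitting methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a linear complementarity problem with an $H_+$-matrix whose absolute Jacobi matrix has spectral radius at most $\rho<1$. For $H$-compatible multisplittings and a parameter matrix $\Omega\ge\operatorname{diag}(A)$, Bai and Zhang proved that the modulus-based synchronous two-stage multisplitting AOR method converges if $0<\beta\le\alpha<1/\rho$. Under the same hypotheses we show that, with at least $\nu$ inner sweeps, $1/\rho$ can be replaced by a computable bound that increases strictly with $\nu$ and tends to $2/\rho$. This follows from a criterion that does not require $H$-compatible inner splittings. With even numbers of sweeps, $\alpha<2/\rho-2$ already suffices. For $\Omega=\operatorname{diag}(A)$, in the worst case over all such problems and multisplittings, the limit $2/\rho$ is optimal. Moreover, the bounds are asymptotically exact as $\rho\to0$, and for fixed $\alpha\in(1,2)$ the number of sweeps we require is asymptotically exact as $\rho\to1$.

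**Keywords** Linear complementarity problem · Modulus method · Matrix multisplitting · Two-stage iteration · Overrelaxation · Convergence domain

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ with
$$z\ge0,\qquad r:=Az+q\ge0,\qquad z^Tr=0.$$
Bai [2] introduced modulus-based splitting methods for this problem; see [10] for a recent survey. Bai and Zhang gave parallel versions in [4]. In [5] they replaced the local linear solves by inner iterations, which yields the *modulus-based synchronous two-stage multisplitting* (**MSTM**) method and its accelerated overrelaxation variant (**MSTMAOR**).

Let $A$ be an $H_+$-matrix, $D=\operatorname{diag}(A)$ and $B=D-A$, and let $\rho\in(0,1)$ be an upper bound for the spectral radius of $D^{-1}|B|$. The main result of [5], Theorem 4.1 there, assumes $\Omega\ge D$ and $H$-compatible outer splittings. It states that MSTM converges if the inner splittings are also $H$-compatible, and that MSTMAOR converges if $0<\beta\le\alpha<1/\rho$ and hypothesis (H) of Section 3 holds.

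The closest later work is by Cvetković, Kostić and Šanca [8], who removed the restriction $\beta\le\alpha$ using the technique of [7]. That technique leads to the domain
$$\max\{\alpha,\beta\}\,\rho<\min\{1,\alpha\}.\tag{1}$$
For one-stage methods, the choice of parameters was studied in [6], and the assumptions on the splitting and on $\Omega$ were weakened in [11, 13]. To our knowledge, all existing domains for MSTMAOR are independent of the number of inner sweeps and require $\alpha<1/\rho$. Yet the experiments in [5] use two sweeps, and the best values of $\alpha$ reported there exceed $1/\rho$.

We show that the barrier $1/\rho$ is an effect of allowing a single sweep. Theorem 4.1 below gives an explicit sufficient number of sweeps for inner splittings that need not be $H$-compatible. It contains both parts of the theorem of [5], as well as (1). For MSTMAOR with (H), $\Omega\ge D$ and $0\le\beta\le\alpha$, we obtain convergence in each of the following cases.

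- At least $\nu$ sweeps are made and $\alpha<\alpha_\nu(\rho)$, where $1/\rho=\alpha_1<\alpha_2<\cdots\to2/\rho$.
- The numbers of sweeps are even and $\alpha\rho(\alpha+3)<2(\alpha+1)$.
- Exactly two sweeps are made, $\beta=0$, $\Omega=D$, $\rho\le1/2$ and $\alpha<2/\rho$. This bound is exact in the worst case.

It is classical that two-stage methods for linear systems converge when sufficiently many inner steps are made [9, 12]. The role of the parity of that number is known for symmetric positive definite systems [1]. The present estimates improve on (1) from the second sweep on, for every $\rho$, and come with examples of nonconvergence that match them in several limits.

Section 2 collects notation and lemmas, and Section 3 recalls the methods. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 contains concluding remarks.

## 2 Notations and lemmas

Inequalities and absolute values are taken entrywise, and $t_+=\max\{t,0\}$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$. In that case, if $A$ has a positive diagonal, so does $M$.

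Throughout, $A$ is an $H_+$-matrix, $D=\operatorname{diag}(d_i)$, $J=D^{-1}B$, and $\rho\in(0,1)$ bounds the spectral radius of $|J|$. Further, $\Omega$ is a positive diagonal matrix and $\gamma>0$. For $v>0$ we write $\|y\|_v=\max_i|y_i|/v_i$.

**Lemma 2.1** [2, 3] *The LCP$(q,A)$ has a unique solution $(z_*,r_*)$. The vector $x_*=\frac\gamma2(z_*-\Omega^{-1}r_*)$ solves*
$$(\Omega+A)x=(\Omega-A)|x|-\gamma q.\tag{2}$$
*Conversely, every solution $x$ of (2) gives $z_*=(|x|+x)/\gamma$.*

**Lemma 2.2** *For each $\rho'>\rho$ there are $v,w>0$ with $|J|v\le\rho'v$ and $w^T|J|\le\rho'w^T$.*

*Proof* Apply $(\rho'I-|J|)^{-1}\ge0$ and its transpose to the vector of ones. □

**Lemma 2.3** *If $K$ has a nonnegative diagonal and $|y_i|=\|y\|_vv_i$, then*
$$((\Omega+\langle K\rangle)v)_i\,\|y\|_v\le|((\Omega+K)y)_i|.$$

*Proof* Use the triangle inequality and $|y|\le\|y\|_vv$. □

**Lemma 2.4** *For $\lambda,\sigma\in[0,1)$ define*
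$$\tau_1=1,\qquad\tau_{j+1}=\lambda\tau_j+(1-\lambda)\sigma^j.\tag{3}$$
*Then $\tau_j\ge\sigma^{j-1}$, and $\tau_j$ is nondecreasing in $\sigma$. The sequence decreases to $0$, strictly if $\sigma>0$. If $\lambda\le\sigma$, then $\tau_j\le j\sigma^{j-1}$.*

*Proof* The two bounds and the monotonicity in $\sigma$ follow by induction. The decrease follows from $\tau_{j+1}-\tau_j=(1-\lambda)(\sigma^j-\tau_j)$. The limit $\tau$ satisfies $\tau=\lambda\tau$. □

## 3 The MSTM iteration methods

For $k=1,\dots,\ell$, let $A=M_k-N_k$ and $M_k=F_k-G_k$. Let $E_k\ge0$ be diagonal with $\sum_kE_k=I$. We recall the methods of [5], allowing the numbers of inner sweeps $\nu_k(m)$ to vary with the outer step $m$.

**Method 3.1** (MSTM) Given $x^{(m)}$, put $x^{(m,k,0)}=x^{(m)}$ and solve
$$(\Omega+F_k)x^{(m,k,j+1)}=G_kx^{(m,k,j)}+N_kx^{(m)}+(\Omega-A)|x^{(m)}|-\gamma q$$
for $j=0,\dots,\nu_k(m)-1$. Then set
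$$x^{(m+1)}=\sum_{k=1}^\ell E_kx^{(m,k,\nu_k(m))},\qquad z^{(m+1)}=\frac1\gamma\big(|x^{(m+1)}|+x^{(m+1)}\big).$$

The AOR variant is studied under the hypothesis of [5, Theorem 4.1(ii)]:

**(H)** Each $A=M_k-N_k$ is $H$-compatible, and $M_k=D-L_k-U_k$, where $L_k$ is strictly lower triangular, $U_k$ has zero diagonal and $\langle M_k\rangle=D-|L_k|-|U_k|$.

Under (H) we have $B=L_k+U_k+N_k$ and $|B|=|L_k|+|U_k|+|N_k|$.

**Method 3.2** (MSTMAOR) For $\alpha>0$ and $\beta\ge0$, put $a=1/\alpha$ and $b=\beta/\alpha$. Apply Method 3.1 with
$$F_k=aD-bL_k,\qquad G_k=(a-1)D+(1-b)L_k+U_k.$$

We say that a method *converges* if $x^{(m)}\to x_*$ linearly, and hence $z^{(m)}\to z_*$, for every $q$ and every $x^{(0)}$.

## 4 Convergence theory

Fix $m$ and $k$, and put
$$e=x^{(m)}-x_*,\qquad u=|x^{(m)}|-|x_*|,\qquad y^j=x^{(m,k,j)}-x_*.$$
Then $|u|\le|e|$, $y^0=e$ and, by (2),
$$(\Omega+F_k)y^{j+1}=G_ky^j+N_ke+(\Omega-A)u.\tag{4}$$
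Each component of $x^{(m+1)}-x_*$ is a convex combination of the corresponding components of the final inner errors. So a method converges if these errors satisfy $\|y^j\|_v\le\theta\|e\|_v$ with a fixed $\theta<1$. Since (4) is homogeneous, we may assume $\|e\|_v=1$ when proving this.

We separate $G_k$ into a compatible part $P_k$ and a remainder $Q_k$. The remainder acts only on differences of consecutive inner iterates, and these differences decay geometrically.

**Theorem 4.1** *Write $G_k=P_k+Q_k$, where $K_k:=M_k+P_k$ has a nonnegative diagonal and $\langle M_k\rangle=\langle K_k\rangle-|P_k|$. Suppose that $v>0$, $\varepsilon>0$, $c,g\ge0$ and $\vartheta>\max\{2c,\varepsilon\}$ satisfy, for all $k$,*
$$\begin{gathered}(\Omega+\langle M_k\rangle-|N_k|-|\Omega-A|)v\ge2\varepsilon Dv,\qquad(\Omega+\langle M_k\rangle)v\ge\vartheta Dv,\\ |P_k|v\le gDv,\qquad|Q_k|v\le cDv.\end{gathered}\tag{5}$$
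*Define $\tau_j$ by (3) with*
$$\lambda=\frac g{\vartheta+g},\qquad\sigma=\frac{g+c}{\vartheta+g-c}<1.\tag{6}$$
*If all $\nu_k(m)\ge\nu$ and*
$$c(\vartheta-\varepsilon)\tau_\nu<\varepsilon(\vartheta-c),\tag{7}$$
*then Method 3.1 is well defined and converges. Condition (7) holds for all sufficiently large $\nu$. It holds for $\nu=1$ exactly when $c<\varepsilon$.*

*Proof* The last two assertions follow from Lemma 2.4 and $\tau_1=1$. We drop the subscripts $k$ and $v$. For a row $i$ put
$$\mu=\frac{((\Omega+\langle M\rangle)v)_i}{d_iv_i}\ge\vartheta,\qquad\kappa=\frac{(|P|v)_i}{d_iv_i}\in[0,g].$$
Then $((\Omega+\langle K\rangle)v)_i=(\mu+\kappa)d_iv_i$. Let $\Theta$ be the maximum of $\mu+\kappa$ over all $i$ and $k$. Each application of Lemma 2.3 below uses a row where the relevant norm is attained.

Note that $F=K+Q$. If $(\Omega+F)y=0$, Lemma 2.3 gives $(\mu+\kappa)\|y\|\le c\|y\|$, so $y=0$. Thus the method is well defined.

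Put $\Delta^j=y^{j+1}-y^j$. Equation (4) reads
$$(\Omega+K)y^{j+1}=Py^j+Ne+(\Omega-A)u-Q\Delta^j.\tag{8}$$
Subtracting two consecutive equations and using Lemma 2.3, we get
$$(\mu+\kappa-c)\|\Delta^j\|\le(\kappa+c)\|\Delta^{j-1}\|.$$
Because $\vartheta>2c$, the quotient $(\kappa+c)/(\vartheta+\kappa-c)$ increases with $\kappa$. Hence $\|\Delta^j\|\le\sigma^j\|\Delta^0\|$.

Let $t_j=\|y^j\|-1$, so that $t_0=0$. Applying Lemma 2.3 and (5) to (8) gives
$$(\mu+\kappa)t_{j+1}\le\kappa t_j-2\varepsilon+c\sigma^j\|\Delta^0\|.\tag{9}$$
We have $\|\Delta^0\|\le2+t_1$. If $t_1>0$, then (9) with $j=0$ yields $(\vartheta-c)t_1\le2(c-\varepsilon)$. So in all cases
$$\|\Delta^0\|\le s:=2\max\Big\{1,\frac{\vartheta-\varepsilon}{\vartheta-c}\Big\}.$$

Define
$$\xi_j=\frac{cs\tau_j-2\varepsilon}\vartheta\quad(j\ge1),\qquad\psi_j=cs\sigma^j-2\varepsilon\quad(j\ge0).$$
The sequence $\xi_j$ is nonincreasing. Also $\xi_\nu<0$: this is immediate if $c<\varepsilon$, when $s=2$, and it is (7) otherwise. By Lemma 2.4, (3) and (6),
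$$\psi_j\le\vartheta\xi_{j+1}\quad(j\ge0),\qquad\psi_j=(\vartheta+g)\xi_{j+1}-g\xi_j\quad(j\ge1).$$

We claim that for $j\ge1$
$$t_j\le\xi_j\ \text{ if }\xi_j\ge0,\qquad t_j\le\vartheta\xi_j/\Theta\ \text{ if }\xi_j<0.\tag{10}$$
We argue by induction. If $j=0$, or if (10) holds for $j$ and $\xi_j\le0$, then $t_j\le0$. The right side of (9) is then at most $\psi_j\le\vartheta\xi_{j+1}$. If (10) holds for $j\ge1$ and $\xi_j>0$, that right side is at most
$$\kappa\xi_j+\psi_j=(\vartheta+\kappa)\xi_{j+1}-(g-\kappa)(\xi_j-\xi_{j+1})\le(\vartheta+\kappa)\xi_{j+1}.$$
In both cases $(\mu+\kappa)t_{j+1}\le\vartheta'\xi_{j+1}$ for some $\vartheta'$ with $\vartheta\le\vartheta'\le\mu+\kappa\le\Theta$. This proves (10) for $j+1$.

Consequently $\|y^j\|\le1+\vartheta\xi_\nu/\Theta<1$ for all $j\ge\nu$. □

The first inequality in (5) is a condition of the kind used for one-stage methods [2, 11, 13]. If $\Omega\ge D$ and the outer splittings are $H$-compatible, its left side equals $2(D-|B|)v$, and Lemma 2.2 provides $v$ and $\varepsilon$. If the inner splittings are $H$-compatible too, take $Q_k=0$, $c=0$ and $\vartheta=2\varepsilon$. This recovers [5, Theorem 4.1(i)].

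**Theorem 4.2** *Assume (H) and $\Omega\ge\omega D$ with $\omega\ge1$. Method 3.2 converges in each of the following cases.*

(i) *All $\nu_k(m)\ge\nu$, and*
$$2c<\vartheta,\qquad\omega c\,\tau_\nu<(1-\rho)(\vartheta-c),\tag{11}$$
*where $\tau_\nu$ is given by (3) and (6) with*
$$\vartheta=1+\omega-\rho,\qquad g=(a-1)_++\rho,\qquad c=(1-a)_++(b-1)_+\rho.$$

(ii) *All $\nu_k(m)$ are even, $0\le\beta\le\alpha$, and $\alpha\rho(\alpha+3)<2(\alpha+1)$. The last condition is equivalent to*
$$\alpha<\alpha_{\rm e}(\rho):=\frac{2-3\rho+\sqrt{4-4\rho+9\rho^2}}{2\rho}.$$

(iii) *All $\nu_k(m)=2$, $\beta=0$, $\Omega=D$, $\alpha<2/\rho$, and either $\rho\le1/2$ or all $N_k=0$.*

*Proof* The conditions in (i) and (ii) are strict and continuous in $\rho$. By Lemma 2.2, after a slight increase of $\rho$ we may assume in these two parts that $|J|v\le\rho v$ for some $v>0$.

We first prove (i). Take
$$P_k=(a-1)_+D+(1-b)_+L_k+U_k,\qquad Q_k=-(1-a)_+D-(b-1)_+L_k.$$
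Then $K_k=\max\{a,1\}D-\min\{b,1\}L_k$. By (H), corresponding entries of $L_k$ and $U_k$ never have opposite signs, so $\langle M_k\rangle=\langle K_k\rangle-|P_k|$. The inequalities (5) hold with $\varepsilon=1-\rho$ and the stated $\vartheta$, $g$ and $c$. Since $\vartheta-\varepsilon=\omega$, Theorem 4.1 applies.

For $\nu=1$, condition (11) reduces to $c<1-\rho$, which is exactly (1).

Next we prove (ii). By the case $\nu=1$ we may assume $\alpha\rho\ge1$, so that $a\le\rho$. Put
$$\tilde L=bD^{-1}L_k,\qquad\tilde U=D^{-1}((1-b)L_k+U_k),\qquad\tilde N=D^{-1}N_k.$$
These matrices sum to $J$, and their absolute values sum to $|J|$. For a row $i$ let
$$\omega_i=\Omega_{ii}/d_i\ge1,\qquad p=\frac1{\omega_i+a},\qquad\eta=(1-a)p\in(0,1).$$
Row $i$ of (4) is
$$y_i^{j+1}=-\eta y_i^j+p\big[(\omega_i-1)u+\tilde L(y^{j+1}+u)+\tilde U(y^j+u)+\tilde N(e+u)\big]_i.\tag{12}$$

Suppose $\|y^j\|\le1$. If $\|y^{j+1}\|=1+t$ with $t>0$, then (12) in a maximizing row gives $(\omega_i+a-\rho)t\le2(\rho-a)$. Therefore
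$$\|y^{j+1}\|\le s-1,\qquad\text{where }s:=\frac2{1+a-\rho}\ge2.$$
Now combine two consecutive sweeps before taking absolute values:
$$\begin{aligned}y_i^{j+2}=\eta^2y_i^j+p\big[&(1-\eta)(\omega_i-1)u+\tilde L\big(y^{j+2}-\eta y^{j+1}+(1-\eta)u\big)\\&+\tilde U\big(y^{j+1}-\eta y^j+(1-\eta)u\big)+\tilde N\big((1-\eta)(e+u)\big)\big]_i.\end{aligned}$$
Write $\|y^{j+2}\|=1+t$. The vectors multiplied by $\tilde L$, $\tilde U$ and $\tilde N$ have norms at most
$$s+t-(1-\eta)(s-2),\qquad s,\qquad2(1-\eta),$$
respectively. All three are at most $s+t_+$. In a maximizing row, therefore,
$$1+t\le\eta^2+p(1-\eta)(\omega_i-1)+p\rho(s+t_+).$$
Since $1+\eta=p(\omega_i+1)$ and $1-\eta\ge2a/(1+a)$, it follows that
$$t\le p\rho t_+-p\delta,\qquad\delta:=\frac{4a}{1+a}-\rho s.$$
The hypothesis on $\alpha$ says precisely that $\delta>0$. As $p\rho<1$, we conclude that $t<0$ and
$$\|y^{j+2}\|\le1-\frac{\delta}{a+\max_i\omega_i}.$$
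Starting from $\|y^0\|=1$, induction gives this bound for every positive even index.

Finally we prove (iii), using columns instead of rows. Now $p=1/(1+a)$ and $\eta=(1-a)p$. Write $u=(2S-I)e$, where $S$ is diagonal with entries $S_l\in[0,1]$, and put $C_k=D^{-1}(L_k+U_k)$. From (4),
$$\Delta^0=-2p(I-JS)e,\qquad\Delta^1=(pC_k-\eta I)\Delta^0.$$
Using $1-\eta=2ap$ and $\eta^2=1-4ap^2$, we find $x^{(m+1)}-x_*=Te$ with
$$T=I-2p^2(2aI+C)(I-JS)=\eta^2I+2p^2(2aJS-C+CJS).$$
Here $C=\sum_kE_kC_k$ has entries $\chi_{il}J_{il}$ with $\chi_{il}\in[0,1]$. If all $N_k=0$, we may take all $\chi_{il}=1$.

Let $\Phi(S,\chi)=\rho|2aS-\chi|+\rho^2S$ for scalars $S,\chi\in[0,1]$. Since $\rho<2a$, we have $\Phi(0,\chi)<2a$ and
$$\Phi(1,1)-2a=\max\{-(1-\rho)(2a+\rho),\,-(1+\rho)(2a-\rho)\}<0.$$
If $\rho\le1/2$, then also $\Phi(1,0)-2a=\rho^2-2a(1-\rho)<0$. By convexity, the maximum $\bar\Phi$ of $\Phi$ over the relevant set, $[0,1]^2$ or $[0,1]\times\{1\}$, is less than $2a$.

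This remains true after a slight increase of $\rho$, so we may take $w>0$ with $w^T|J|\le\rho w^T$. Then
$$w^T|T|\le(\eta^2+2p^2\bar\Phi)w^T,\qquad\eta^2+2p^2\bar\Phi<1,$$
for every $S$. Thus the errors contract in the norm $w^T|e|$. □

Directly from its formula, $\alpha_{\rm e}(\rho)>\max\{1/\rho,\,2/\rho-2\}$. Part (i) gives the following ranges.

**Corollary 4.3** *Define $\tau_\nu$ by (3) with $\lambda=\rho/2$ and $\sigma=(\alpha-1+\alpha\rho)/(\alpha+1)$. The equation*
$$(\alpha-1)\tau_\nu=(1-\rho)(1+\alpha-\alpha\rho)\tag{13}$$
*has a unique root $\alpha_\nu(\rho)$ in $(1,2/\rho)$, and*
$$1/\rho=\alpha_1(\rho)<\alpha_2(\rho)<\cdots,\qquad\alpha_\nu(\rho)\to2/\rho.$$
*If (H) holds, $\Omega\ge D$ and all $\nu_k(m)\ge\nu$, then Method 3.2 converges for $0<\alpha<\alpha_\nu(\rho)$ and $0\le\beta\le\alpha$.*

*Proof* Take $\omega=1$ in Theorem 4.2(i). If $\alpha\le1$, then $c=0$ and (11) holds. If $\alpha>1$, then $c=1-a$, and (11) becomes $\alpha\rho<2$ together with
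$$(1-a)\tau_\nu<(1-\rho)(1+a-\rho).\tag{14}$$
The left side of (14) increases with $\alpha$ and the right side decreases. The inequality holds at $\alpha=1$. It is strictly reversed at $\alpha=2/\rho$, where $\sigma=\tau_\nu=1$. This gives the unique root, which equals $1/\rho$ when $\nu=1$. The monotonicity in $\nu$ and the limit follow from Lemma 2.4. □

## 5 Sharpness and numerical values

In this section $\Omega=D$, and
$$p=\frac\alpha{\alpha+1},\qquad\eta=\frac{\alpha-1}{\alpha+1},\qquad\sigma=\eta+p\rho.$$
Call $(\alpha,\rho,\nu)$ *admissible* if Method 3.2 with all $\nu_k(m)=\nu$ always gives $z^{(m)}\to z_*$. Here "always" ranges over all $H_+$-matrices of any order with Jacobi bound $\rho$, all multisplittings satisfying (H), all $\beta\in[0,\alpha]$, and all $q$ and $x^{(0)}$. The true worst-case threshold is
$$\alpha_\nu^*(\rho)=\inf\{\alpha>0:(\alpha,\rho,\nu)\text{ is not admissible}\}.$$

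**Lemma 5.1** *Let $\alpha>1$. The triple $(\alpha,\rho,\nu)$ is not admissible in each of the following cases:*

(a) *$\alpha\rho\ge2$, or $\nu$ is odd and $(1+\rho)\sigma^\nu\ge1$;*

(b) *$\rho^{t+1}\varphi_t\ge1$ for some integer $t\ge1$, where*
$$\sum_{j\ge0}\varphi_j\zeta^j=\frac{1-\Gamma(\zeta)}{1-\zeta+\Gamma(\zeta)},\qquad\Gamma(\zeta)=(p\zeta-\eta)^\nu.$$

*Proof* We use $D=I$, $\ell=1$, $\beta=0$, $M_1=I-C$ and $J=C+N_1$. Choose a vector $x_*$ without zero entries and define $q$ by (2). Let $S$ be the diagonal $0$–$1$ matrix that marks the positive entries of $x_*$. Near $x_*$ we have $u=(2S-I)e$, and summing the inner corrections shows that one outer step maps $e$ to $Te$, where
$$T=I-2R(I-JS),\qquad R=p\sum_{j<\nu}(pC-\eta I)^j=(I-\Gamma(C))(2I-C)^{-1}.$$
Suppose $Te=\pm e$ and $Se\ne0$. A small multiple of $e$ then starts an orbit of period at most two, on which $z^{(m)}\not\to z_*$. It suffices to construct such an $e$.

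For (a), take $N_1=0$, $S=I$ and
$$C=-\varrho\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad0<\varrho\le\rho.$$
The vector $(1,1)^T$ is an eigenvector of $T$ with eigenvalue
$$1-2\big(1-(-\eta-p\varrho)^\nu\big)\frac{1+\varrho}{2+\varrho}.$$
For even $\nu$, this equals $1$ at $\varrho=2/\alpha$. For odd $\nu$, it equals $-1$ when $(1+\varrho)(\eta+p\varrho)^\nu=1$. That equation has a root in $(0,\rho]$ whenever $(1+\rho)\sigma^\nu\ge1$, and in particular whenever $\alpha\rho\ge2$.

For (b), put $n=t+1$ and $\varrho=\varphi_t^{-1/n}\le\rho$. Let $Z$ be the upper shift matrix of order $n$, and let $\mathbf e_i$ be the unit vectors. Take
$$C=\varrho Z,\qquad N_1=-\varrho\,\mathbf e_n\mathbf e_1^T,\qquad S=\mathbf e_1\mathbf e_1^T.$$
Then $|J|$ has spectral radius $\varrho$, and $JS=N_1$. The triangular matrix $I-R$ is nonsingular because $1+\Gamma(0)>0$. With $X=(I-R)^{-1}R=\sum_j\varphi_jC^j$, we have
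$$I+T=2(I-R)(I-\varrho X\mathbf e_n\mathbf e_1^T).$$
The vector $e=X\mathbf e_n$ has first entry $\varphi_t\varrho^t=1/\varrho$. Hence $Te=-e$ and $Se\ne0$. □

Example (a) has $\beta=0$ and $N_1=0$, so the bound $2/\rho$ in Theorem 4.2(iii) is exact in both of its cases.

For $\nu=2$ one computes $\varphi_1=(1+\eta)^2/(1+\eta^2)^2$. Example (b) therefore fails to converge whenever $\rho\ge(\alpha^2+1)/(\alpha^2+\alpha)$, for instance at $\alpha=2$, $\rho=5/6$. So the last assumption of Theorem 4.2(iii) cannot simply be dropped.

**Theorem 5.2** *Let $\Omega=D$.*

(i) *We have $\alpha_\nu(\rho)\le\alpha_\nu^*(\rho)\le2/\rho$. Moreover, $\alpha_1^*(\rho)=1/\rho$, and $\alpha_\nu^*(\rho)\to2/\rho$ as $\nu\to\infty$.*

(ii) *For fixed $\nu$,*
$$\lim_{\rho\to0}\rho\,\alpha_\nu^*(\rho)=\begin{cases}2,&\nu\text{ even},\\2\nu/(\nu+1),&\nu\text{ odd}.\end{cases}$$
*These are also the limits of $\rho\,\alpha_{\rm e}(\rho)$ and $\rho\,\alpha_\nu(\rho)$, respectively.*

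(iii) *For fixed $\nu\ge2$ and $\rho\to1$,*
$$\frac{2^\nu}{\nu+1}+o(1)\le\frac{\alpha_\nu^*(\rho)-1}{1-\rho}\le2^{\nu-1}+o(1).$$

(iv) *Fix $\alpha\in(1,2)$. Let $\nu^*(\rho)$ be the least $\nu$ such that $(\alpha,\rho,\nu')$ is admissible for all $\nu'\ge\nu$. Then*
$$\nu^*(\rho)\sim\frac{\ln(1-\rho)}{\ln\frac{2\alpha-1}{\alpha+1}}\qquad(\rho\to1).$$
*The number of sweeps required by Corollary 4.3 has the same asymptotics.*

*Proof* Part (i) follows from Corollary 4.3 and Lemma 5.1(a), since $(1+\rho)\sigma=1$ at $\alpha=1/\rho$.

For (ii) with even $\nu$, use $2/\rho-2<\alpha_{\rm e}\le\alpha_\nu^*\le2/\rho$. For odd $\nu\ge3$, put $\alpha=h/\rho$ with fixed $h\in(1,2)$. Then
$$\sigma=1-(2/h-1)\rho+O(\rho^2),\qquad\tau_\nu=\sigma^{\nu-1}+O(\rho^2).$$
Both the right side minus the left side of (14) and the quantity $1-(1+\rho)\sigma^\nu$ equal
$$(2\nu/h-\nu-1)\rho+O(\rho^2).$$
Apply Corollary 4.3 if $h<2\nu/(\nu+1)$, and Lemma 5.1(a) if $h>2\nu/(\nu+1)$.

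For (iii) and (iv) we use the identity
$$\sum_j\varphi_j\zeta^j=\frac1{1-\zeta}-\frac{f(\zeta)}{1+\Gamma(\zeta)/(1-\zeta)},\qquad f(\zeta)=\frac{(2-\zeta)\Gamma(\zeta)}{(1-\zeta)^2}.\tag{15}$$

We prove (iii). Since $\tau_\nu\ge(\rho/2)^{\nu-1}$, equation (13) shows that $\alpha_\nu\to1$ as $\rho\to1$. At this root $\lambda,\sigma\to1/2$, so $\tau_\nu\to(\nu+1)2^{-\nu}$. The lower bound now follows from (13).

As $\eta\to0$, we have $\Gamma=-\nu2^{1-\nu}\eta\,\zeta^{\nu-1}+O(\eta^2)$ modulo $\zeta^\nu$. By (15),
$$\varphi_{\nu-1}=1+\nu2^{2-\nu}\eta+O(\eta^2).$$
For $\alpha=1+h(1-\rho)$ this gives
$$\rho^\nu\varphi_{\nu-1}=1+\nu(2^{1-\nu}h-1)(1-\rho)+O((1-\rho)^2).$$
Lemma 5.1(b) thus applies for every $h>2^{\nu-1}$ once $\rho$ is close to $1$. This is the upper bound.

We prove (iv). Put $\bar\sigma=p+\eta=(2\alpha-1)/(\alpha+1)<1$. Since $\lambda\le\sigma\le\bar\sigma$, Lemma 2.4 shows that (14) holds as soon as $\nu\bar\sigma^{\nu-1}<1-\rho$. This gives the asymptotic upper bound, both for $\nu^*$ and for the number of sweeps in Corollary 4.3.

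For the lower bound, work with power series modulo $\zeta^{\nu+2}$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients; this norm is submultiplicative. The coefficients of $\Gamma$ and of $(2-\zeta)\Gamma$ alternate in sign, so
$$\|\Gamma\|=\bar\sigma^\nu,\qquad\|(2-\zeta)\Gamma\|=3\bar\sigma^\nu.$$
Also $\|(1-\zeta)^{-1}\|=\nu+2$ and $\|(1-\zeta)^2\|=4$. Hence $f=\sum_tf_t\zeta^t$ satisfies
$$\tfrac34\bar\sigma^\nu\le\|f\|\le3(\nu+2)^2\bar\sigma^\nu.$$

The sum $\sum_{t=0}^{\nu+1}f_t$ is the coefficient of $\zeta^{\nu+1}$ in $(2-\zeta)\Gamma/(1-\zeta)^3$. Using $(1-\zeta)^{-3}=\sum_j\binom{j+2}2\zeta^j$, we obtain
$$\sum_{t=0}^{\nu+1}f_t=\frac12\frac{d^2}{dy^2}\Big[y^2(2y-1)(p-\eta y)^\nu\Big]_{y=1}=O\big(\nu^2(p-\eta)^\nu\big)=o(\bar\sigma^\nu).$$
So the negative coefficients of $f$ have total modulus at least $(3/8-o(1))\bar\sigma^\nu$. For large $\nu$, some $t\le\nu+1$ therefore satisfies
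$$f_t\le-\frac{\bar\sigma^\nu}{3(\nu+2)}.$$
We have $t\ge1$, because $|f_0|=2\eta^\nu$ and $\eta<\bar\sigma$. Expanding the denominator in (15) as a geometric series gives, for large $\nu$,
$$\varphi_t=1-f_t+O(\nu^3\bar\sigma^{2\nu})\ge1+\frac{\bar\sigma^\nu}{4\nu}.$$

If also $\nu\ge8$ and $1-\rho\le\bar\sigma^\nu/(10\nu^2)$, then
$$\rho^{t+1}\ge1-(\nu+2)(1-\rho)\ge1-\frac{\bar\sigma^\nu}{8\nu},$$
and so $\rho^{t+1}\varphi_t\ge1$. By Lemma 5.1(b), $\nu^*(\rho)>\nu$. The largest such $\nu$ is asymptotic to $\ln(1-\rho)/\ln\bar\sigma$. □

Table 1 evaluates the bounds; it does not report timing experiments.

**Table 1** Bounds on $\alpha$ under (H), $\Omega\ge D$ and $0\le\beta\le\alpha$, rounded down

| $\rho$ | Earlier bound $1/\rho$ | Even sweeps, $\alpha_{\rm e}$ | At least 3 sweeps, $\alpha_3$ | At least 10 sweeps, $\alpha_{10}$ | Limit $2/\rho$ |
|---|---|---|---|---|---|
| 0.1 | 10 | 18.10 | 14.67 | 18.01 | 20 |
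| 0.5 | 2 | 2.56 | 2.63 | 3.42 | 4 |
| 0.9 | 1.11 | 1.15 | 1.20 | 1.65 | 2.22 |

In Example 5.1 of [5] the Jacobi radius is just below $1/2$, two sweeps are used, and the best SOR parameters lie between $2.1$ and $3.5$. None of these values satisfies (1). Theorem 4.2(ii) covers those up to $2.56$, but not the larger ones.

## 6 Concluding remarks

Under (H), $\Omega\ge D$ and $0\le\beta\le\alpha$, every additional inner sweep strictly enlarges the range of $\alpha$ guaranteed by Corollary 4.3. For $\Omega=D$, the worst-case threshold is $1/\rho$ with one sweep and tends to $2/\rho$ as the number of sweeps grows. A fixed $\alpha\in(1,2)$ needs a number of sweeps that is only logarithmic in $1/(1-\rho)$, and Theorem 5.2(iv) identifies the leading constant.

We have not determined $\alpha_\nu^*(\rho)$ exactly for fixed $\nu\ge2$ and fixed $\rho$. The exact value $2/\rho$ for two sweeps is proved only for $\beta=0$, under the conditions of Theorem 4.2(iii). Whether it extends to SOR inner sweeps for small $\rho$ remains open.
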